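# Fixed-Point Determination of Several Tikhonov Parameters by the Generalized Discrepancy Principle: Global Convergence and Complexity for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bazán's algorithm GDP-FP computes one Tikhonov parameter, for Euclidean norms, by a globally and monotonically convergent iteration. We extend this result to convex functionals and to $q$ blocks of data, each with its own parameter and its own noise levels for operator and right hand side. For $q=1$ the iteration needs no change, and we find its sharp worst-case rate. For $q\ge2$ it can fail, and we propose a damped, derivative-free version. Started from any positive $s_0$ below the penalty level $s_*$ of the solution, the new algorithm generates levels that increase to $s_*$. Under strict feasibility, the accumulation points of its parameters solve the discrepancy system. A convex combination of its Tikhonov solutions meets all discrepancy and penalty bounds within a factor $1+\varepsilon$ after
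$$O\Big(\big[(q/\varepsilon)^{1/3}+\varepsilon^{-1}\log 2q\big]\log\frac{2s_*}{\varepsilon s_0}\Big)$$
solves. Conversely, for $q^{-1/2}\le\varepsilon\le1/2$, every method that sees a constrained problem only through Tikhonov solves needs $\Omega((q/\varepsilon)^{1/3})$ of them in the worst case.

**Keywords** Discrete ill-posed problems · Generalized discrepancy principle · Noisy operator · Multi-parameter regularization · Reweighted least squares · Complexity

## 1 Introduction

We consider ill-posed linear problems made of $q$ blocks,
$$A_if=g_i,\qquad i=1,\dots,q,$$
where only approximations $\widetilde A_i$ and $\widetilde g_i$ are available, with noise levels $\delta_{A,i}$ and $\delta_{g,i}$. The blocks may be separate experiments or single measurements. Put $r_0(f)=\|Lf\|$ and $r_i(f)=\|\widetilde A_if-\widetilde g_i\|$, and let $\mathcal C$ be the set of admissible $f$. A Tikhonov solution with parameters $\lambda_i\in(0,\infty]$ minimizes
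$$r_0(f)^2+\sum_{i=1}^q\lambda_i^{-2}r_i(f)^2\quad\text{over }\mathcal C. \tag{1}$$
The generalized discrepancy principle (GDP) [7], applied to each block, asks for parameters and a minimizer $f$ such that
$$r_i(f)\le\delta_{g,i}+\delta_{A,i}\,r_0(f),\quad\text{with equality if }\lambda_i<\infty,\qquad i=1,\dots,q. \tag{2}$$

We take the noise levels nonnegative with $\delta_{g,i}+\delta_{A,i}>0$, and write
$$b_0(s)=s,\qquad b_i(s)=\delta_{g,i}+\delta_{A,i}\,s .$$
The particular form of the $r_i$ plays no role. We assume only the following.

**A1:** $\mathcal C$ is a nonempty convex set, $r_0,\dots,r_q:\mathcal C\to[0,\infty)$ are convex, and the set
$$\mathcal E=\{v\in\mathbb R^{q+1}:\ \text{some }f\in\mathcal C\text{ has }r_i(f)\le v_i\text{ for all }i\}$$
is closed.

**A2:** The number $s_*=\inf\{s\ge0:\ (b_0(s),\dots,b_q(s))\in\mathcal E\}$ is positive and finite.

Assumption A1 holds for $\mathcal C=\mathbb R^n$ with arbitrary norms, which includes $\ell^1$ and total variation terms. Every solution of (2) has $r_0(f)=s_*$ (Lemma 2.2). We call $f\in\mathcal C$ an *$\varepsilon$-solution* if
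$$r_i(f)\le(1+\varepsilon)\,b_i(s_*),\qquad i=0,\dots,q. \tag{3}$$
If the exact solution $f^\dagger\in\mathcal C$ obeys the inequalities in (2), then $s_*\le r_0(f^\dagger)$. Thus (3) bounds the penalty and all residuals in terms of $f^\dagger$. Cost is measured in *solves*, that is, minimizations of a functional of type (1).

For $q=1$ and Euclidean norms, Lu et al. [13] solve (2) by Newton's method. Bazán [2, Theorem 3.2] proved that the derivative-free iteration GDP-FP converges monotonically from any starting value, but gave no rate. Chambolle [4] had used an iteration of this form for total variation denoising, and Langer [10] treated general operators by adapting its exponent. For one equation with $\delta_A=0$ and a gauge penalty, Li, Sun and Yuan [12] obtain fast local convergence of the secant method under semismoothness and nondegeneracy conditions.

For several blocks, the closest work concerns reweighted least squares. Applied to each block, GDP-FP is essentially Lawson's iteration [11] for minimax approximation. The known complexity bounds for minimizing the largest of $q$ residuals to relative accuracy $\varepsilon$ are as follows; $\widetilde O$ hides logarithms.

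- Christiano et al. [6] and Chin et al. [5] need $\widetilde O(q^{1/3}\varepsilon^{-8/3})$ least squares solves.
- Ene and Vladu [8] need $O(q^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log q)$ reweighted solves.
- Carmon et al. [3] need $\widetilde O(q^{1/3}\varepsilon^{-2/3})$ linear solves of a more general kind. With Lewis weights, $q$ can be replaced by the number of unknowns [9].
- Interior point methods need $\widetilde O(\sqrt q)$ Newton steps [16].

In this work we extend Bazán's theorem to all problems satisfying A1 and A2. Our algorithm, MGDP-FP, is derivative-free, globally convergent, and monotone in the penalty level. Apart from logarithms it needs $(q/\varepsilon)^{1/3}+1/\varepsilon$ solves. As a function of $q$ and $\varepsilon$, this improves polynomially on all the bounds above when $\varepsilon=q^{-a}$ with $0<a<1/2$. We also prove that $(q/\varepsilon)^{1/3}$ cannot be improved in this range by any method that works only through solves.

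Section 2 collects two inequalities. Section 3 treats one parameter and shows why GDP-FP must be modified for several. Section 4 contains the algorithm and the main theorem, and Sect. 5 the lower bound. Section 6 lists what remains open.

## 2 Preliminaries

It is convenient to use weights in place of parameters. For $w\in[0,\infty)^{q+1}$ let
$$J_w(f)=\sum_{i=0}^q w_i\,r_i(f)^2,\qquad F(w)=\inf_{\mathcal C}J_w,\qquad N_w(s)=\sum_{i=0}^q w_i\,b_i(s)^2 .$$
If $w_0>0$, minimizing $J_w$ is problem (1) with $\lambda_i^2=w_0/w_i$. Since $\mathcal E$ is closed, a minimizer $f_w$ exists whenever all weights are positive. For the same reason, under A2 there is $f_*\in\mathcal C$ with $r_i(f_*)\le b_i(s_*)$ for all $i$.

**Lemma 2.1** *Assume A1, let $w$ be positive, and put $\rho_i=r_i(f_w)$. The numbers $\rho_i$ do not depend on the choice of minimizer, and*
$$\sum_i w_i\rho_i\,\big(r_i(f)-\rho_i\big)\ge0\qquad\text{for all }f\in\mathcal C. \tag{4}$$
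*Moreover, for every positive $w'$,*
$$F(w')\ge\sum_i\Big(2-\frac{w_i}{w_i'}\Big)w_i\rho_i^2. \tag{5}$$

*Proof* Evaluate $J_w$ at $(1-\theta)f_w+\theta f$. By convexity,
$$\sum_iw_i\big((1-\theta)\rho_i+\theta r_i(f)\big)^2\ge\sum_iw_i\rho_i^2,\qquad 0\le\theta\le1 .$$
Differentiating at $\theta=0$ gives (4). Hence $J_w(f)\ge F(w)+\sum_iw_i(r_i(f)-\rho_i)^2$, which shows that the $\rho_i$ are unique. For (5), sum the inequalities $w_i'r_i(f)^2\ge2w_i\rho_ir_i(f)-w_i^2\rho_i^2/w_i'$ and use (4). □

Inequality (5) is a convex version of the energy estimates for electrical flows in [6,8].

**Lemma 2.2** *Assume A1 and A2. If $w_0>0$, $s\ge0$ and $F(w)\ge N_w(s)$, then $s\le s_*$. Every solution of (2) satisfies $r_0(f)=s_*$.*

*Proof* We have $F(w)\le J_w(f_*)\le N_w(s_*)$, and $N_w$ is strictly increasing on $[0,\infty)$. This proves the first claim.

Let $f$ solve (2), and put $s=r_0(f)$, $w_0=1$ and $w_i=\lambda_i^{-2}$. The inequalities in (2) give $s\ge s_*$. The equalities give $F(w)=N_w(s)$, so $s\le s_*$. □

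## 3 Fixed-Point Approach for One Parameter

Let $q=1$ and omit the block index from the noise levels. Denote by $\eta(\lambda)$ and $\rho(\lambda)$ the values of $r_0$ and $r_1$ at a minimizer of (1). GDP-FP is the iteration
$$\lambda_{j+1}=\frac{\lambda_j}{\sqrt{\vartheta(\lambda_j)}},\qquad \vartheta(\lambda)=\frac{\rho(\lambda)}{\delta_g+\delta_A\,\eta(\lambda)}. \tag{6}$$
The proof in [2] relies on the generalized singular value decomposition. We show first that convexity is enough.

**Theorem 3.1** *Assume A1, that no $f$ minimizes both $r_0$ and $r_1$, and that $\vartheta(\lambda)=1$ has a solution. Let $\lambda_0>0$ be arbitrary and let $\lambda_*$ be the solution nearest to it.*

*(a) The sequence (6) converges monotonically to $\lambda_*$.*

*(b) For all $j\ge0$,*
$$|\log\vartheta(\lambda_j)|\le\frac{2\,|\log(\lambda_0/\lambda_*)|}{j+1}.$$

*(c) For each $j$ there are a problem and a value $\lambda_0\neq\lambda_*$ that give equality in (b).*

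*Proof* If $\rho(\lambda)$ or $\eta(\lambda)$ vanished, (4) would show that the Tikhonov solution minimizes both functionals. So both are positive.

Let $\lambda<\lambda'$, and use primes for values at $\lambda'$. Comparing the two Tikhonov functionals at their minimizers gives $\eta'\le\eta$. Inequality (4), used at $\lambda$ and at $\lambda'$, gives
$$\rho(\rho'-\rho)\ge\lambda^2\eta(\eta-\eta'),\qquad \rho'(\rho'-\rho)\le\lambda'^2\eta'(\eta-\eta').$$
Thus $\rho'\ge\rho$. Moreover, either $(\rho',\eta')=(\rho,\eta)$ or $\lambda^2\eta/\rho\le\lambda'^2\eta'/\rho'$. In both cases
$$1\le\frac{\vartheta(\lambda')}{\vartheta(\lambda)}\le\frac{\rho'\eta}{\rho\,\eta'}\le\frac{\lambda'^2}{\lambda^2}.$$
So $\psi(u)=\log\vartheta(e^{u/2})$ is nondecreasing and 1-Lipschitz.

With $u_j=2\log\lambda_j$, iteration (6) reads $u_{j+1}=u_j-\psi(u_j)$. Hence $u_{j+1}$ lies between $u_j$ and $u_*=2\log\lambda_*$. The limit is a zero of $\psi$ between $u_0$ and $u_*$, so it equals $u_*$. This proves (a). The numbers $|\psi(u_j)|$ are nonincreasing and their sum is $|u_0-u_*|$, which proves (b).

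For (c), fix $a>0$ and take $\mathcal C=[1,\infty)$, $r_0(f)=f$, $r_1(f)=|f-1-e^a|$, $\delta_g=0$ and $\delta_A=1$. Then $\psi(u)=\min\{u,a\}$, and $u_0=(j+1)a$ gives $\psi(u_j)=a$. □

For $q\ge2$ one may apply (6) to each block. In terms of weights, this multiplies $w_i$ by the discrepancy ratio $\vartheta_i$ of block $i$. Like Lawson's iteration, it can lose a block permanently.

For example, let $\mathcal C=\mathbb R$, $r_0=|f|$, $r_1=|f-6|$ and $r_2=|f-4|$, with $\delta_{g,1}=4$, $\delta_{g,2}=1$ and exact operators. The solution is $f_*=3$. Start from $w_0=1$, $w_1=2$ and any $w_2>0$. The first Tikhonov solution is $f=4$, so $w_2$ becomes zero and stays zero. The iterates then converge to $f=2$, which violates the second discrepancy bound.

## 4 Damped Fixed-Point Approach for Several Parameters

Throughout this section we assume A1 and A2, and write $m=q+1$ and $\Lambda=\log 2m$.

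### 4.1 The Inner Iteration

The inner iteration tests given bounds $c_0,\dots,c_q>0$ for the functionals $r_i$. It moves each weight in the direction prescribed by GDP-FP, but lets small weights decrease only slowly. To this end define
$$p(z)=\begin{cases}(1-z/2)^{-2},&z\le0,\\ e^z,&z\ge0,\end{cases}\qquad P(z)=\int_{-\infty}^zp=\begin{cases}2\sqrt{p(z)},&z\le0,\\ 1+p(z),&z\ge0.\end{cases}$$
The function $p$ is increasing and continuously differentiable, and
$$p'/p=\min\{1,\sqrt p\},\qquad p\le P. \tag{7}$$

> **Inner iteration**
>
> **Input:** bounds $c_i>0$ and a tolerance $\nu\in(0,1]$.
>
> 1. Set $k=0$, $S_0=0$ and $z_i^0=-2\Lambda$ for $i=0,\dots,q$.
> 2. Put $p_i^k=p(z_i^k)$ and $w_i^k=p_i^k/c_i^2$. Compute $f_k=f_{w^k}$ and $\vartheta_i^k=r_i(f_k)/c_i$.
> 3. Put $D_k=\sum_ip_i^k\big((\vartheta_i^k)^2-1\big)$. **If** $D_k>0$, return the weights $w^k$.
> 4. Let $\alpha_k$ be the largest $\alpha\le1/2$ such that $p\big(z_i^k+\alpha(\vartheta_i^k-1)\big)\le2p_i^k$ for all $i$. Set
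> $$z_i^{k+1}=z_i^k+\alpha_k(\vartheta_i^k-1),\qquad S_{k+1}=S_k+\alpha_k .$$
> 5. **If** $S_{k+1}\ge3\Lambda/\nu$, return the point $\bar f=S_{k+1}^{-1}\sum_{j\le k}\alpha_jf_j$. Otherwise increase $k$ by one and **go to** 2.

The step $\alpha_k$ is positive and explicit, since $p$ has an elementary inverse. We call step $k$ *short* if $\alpha_k<1/2$. Note that
$$D_k=F(w^k)-\sum_iw_i^kc_i^2,$$
and we use this formula to define $D_k$ even if the solve is not carried out.

The update is a mirror ascent step [15]. The inverse square branch of $p$ and its combination with an entropy are known from online learning [1,17]. Trading large residuals against growth of the optimal value is the idea of [6,8]. Those methods keep the weights above a floor, and the shape of $p$ allows us to dispense with one.

Put $\Phi_k=\sum_iP(z_i^k)$, so that
$$\Phi_0=\frac{2m}{1+\Lambda}. \tag{8}$$

**Lemma 4.1** *Whenever Step 4 is executed, the following hold.*

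*(a) The factor $\phi_i=w_i^{k+1}/w_i^k$ lies between $1$ and $\vartheta_i^k$.*

*(b) $\Phi_{k+1}\le\Phi_k+\alpha_kD_k/2$.*

*(c) $D_{k+1}\ge D_k$. If the step is short, then $D_{k+1}\ge D_k+1/(20\alpha_k^2)$.*

*Proof* We omit the index $k$ from $z_i$, $p_i$, $\vartheta_i$ and $\alpha$, and put $d_i=\alpha(\vartheta_i-1)$.

By (7), $\phi_i$ lies between $1$ and $e^{d_i}$. If $\vartheta_i\le1$, then $e^{d_i}\ge e^{\vartheta_i-1}\ge\vartheta_i$. If $1\le\vartheta_i\le2$, then $e^{d_i}\le e^{(\vartheta_i-1)/2}\le\vartheta_i$. If $\vartheta_i\ge2$, then $\phi_i\le2\le\vartheta_i$ by the choice of $\alpha$. This proves (a).

Between $z_i$ and $z_i+d_i$ we have $P''=p'\le p\le2p_i$. Taylor's formula and $\alpha\le1/2$ give
$$P(z_i+d_i)-P(z_i)\le p_i(d_i+d_i^2)\le\alpha p_i\Big(\vartheta_i-1+\tfrac12(\vartheta_i-1)^2\Big)=\frac\alpha2\,p_i(\vartheta_i^2-1).$$
Summation over $i$ proves (b).

For (c), apply (5) with $w=w^k$ and $w'=w^{k+1}$. This gives
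$$D_{k+1}-D_k\ge\sum_ip_i\,(\phi_i-1)\Big(\frac{\vartheta_i^2}{\phi_i}-1\Big). \tag{9}$$
Every term is nonnegative by (a). If the step is short, then $\phi_i=2$ for some $i$. For this index $\vartheta_i\ge2$, so its term in (9) is at least $p_i\vartheta_i^2/4$. Integrating $p'/p\le\sqrt p\le\sqrt{2p_i}$ over $[z_i,z_i+d_i]$ yields
$$\log2\le\alpha\,\vartheta_i\sqrt{2p_i}.$$
The term is therefore at least $(\log2)^2/(8\alpha^2)>1/(20\alpha^2)$. □

By (a), the update is a damped form of GDP-FP. The next result bounds its cost.

**Theorem 4.2** *The inner iteration stops after at most*
$$61\,(m/\nu)^{1/3}+6\Lambda/\nu+2$$
*solves. It returns either positive weights $w$ with $F(w)>\sum_iw_ic_i^2$, or a point $\bar f\in\mathcal C$ with $r_i(\bar f)\le(1+\nu)c_i$ for all $i$.*

*Proof* The statement about returned weights is the test in Step 3.

Step 4 is executed only when $D_k\le0$, so $\Phi_k$ is nonincreasing by Lemma 4.1(b). By (7) and (8), $p(z_i^k)\le\Phi_0\le2m$, and hence $z_i^k\le\Lambda$. If $\bar f$ is returned, convexity gives
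$$\frac{r_i(\bar f)}{c_i}-1\le\frac1{S_{k+1}}\sum_{j\le k}\alpha_j(\vartheta_i^j-1)=\frac{z_i^{k+1}-z_i^0}{S_{k+1}}\le\frac{3\Lambda}{S_{k+1}}\le\nu .$$

It remains to count the solves. Suppose that $f_0,\dots,f_k$ have been computed and that $D_k\le0$. Then $S_k<3\Lambda/\nu$. Fix $j\le k$. First, $-D_j\le\sum_ip_i^j\le\Phi_0$. Second, Lemma 4.1(c) and (b) give
$$S_j\,(-D_j)\le\sum_{l<j}\alpha_l(-D_l)\le2\Phi_0 .$$
Adding the two estimates, we obtain
$$-D_j\le\frac{3\Phi_0}{1+S_j}. \tag{10}$$

Among the steps $j<k$, fewer than $6\Lambda/\nu$ have $\alpha_j=1/2$. For an integer $l\ge0$, let $G_l$ be the set of short steps $j<k$ with $2^l\le1+S_j<2^{l+1}$. Then
$$\sum_{j\in G_l}\alpha_j\le2^l+\tfrac12\le2^{l+1}.$$
Use Lemma 4.1(c), the inequality $D_k\le0$, and (10) at the first index of $G_l$. They give
$$\sum_{j\in G_l}\alpha_j^{-2}\le60\,\Phi_0\,2^{-l}.$$
By Hölder's inequality, used as in the analysis of [14],
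$$|G_l|^3\le\Big(\sum_{j\in G_l}\alpha_j\Big)^2\sum_{j\in G_l}\alpha_j^{-2}\le240\,\Phi_0\,2^l .$$
The set $G_l$ is empty unless $2^l\le1+3\Lambda/\nu\le4\Lambda/\nu$, and in that case $\Phi_02^l\le8m/\nu$ by (8). Summing a geometric series,
$$\sum_l|G_l|\le\frac{(1920\,m/\nu)^{1/3}}{1-2^{-1/3}}\le61\,(m/\nu)^{1/3}.$$
Thus $k\le61(m/\nu)^{1/3}+6\Lambda/\nu$. All solves except possibly the last have $D_k\le0$, and the bound follows. □

### 4.2 Proposed Method

The bounds in (2) depend on the unknown penalty level, which the outer iteration approaches from below.

> **MGDP-FP**
>
> **Input:** the noise levels and a number $s_0$ with $0<s_0<s_*$.
>
> 1. Set $s=s_0$ and $\nu=1$.
> 2. Run the inner iteration with bounds $c_i=(1+\nu)b_i(s)$ and tolerance $\nu$.
> 3. **If** it returns weights $w$, record the parameters $\lambda_i=\sqrt{w_0/w_i}$ and the solution $f_w$. Replace $s$ by the positive root $s'$ of the quadratic equation $N_w(s')=F(w)$.
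> 4. **If** it returns a point $\bar f$, record $\bar f$ and replace $\nu$ by $\nu/2$.
> 5. **Go to** 2.

A point recorded with tolerance $\nu$ satisfies
$$r_i(\bar f)\le(1+\nu)^2\,b_i(s),\qquad i=0,\dots,q. \tag{11}$$
To obtain an $\varepsilon$-solution, one stops at the first such point with $\nu\le\varepsilon/3$.

A starting value is often available in closed form. If $L=I$ and $\|\widetilde g_i\|>\delta_{g,i}$ for some $i$, the triangle inequality gives
$$s_*\ge\frac{\|\widetilde g_i\|-\delta_{g,i}}{\|\widetilde A_i\|+\delta_{A,i}},$$
and half of this number will do.

We can now state the main result. In part (b), "recorded" refers to the most recent record after each outer iteration.

**Theorem 4.3** *Assume A1 and A2, and let $0<s_0<s_*$ be arbitrary. Then MGDP-FP has the following properties.*

*(a) The levels $s$ are nondecreasing and converge to $s_*$.*

*(b) Suppose that some $f\in\mathcal C$ satisfies $r_i(f)<b_i(s_*)$ for $i=1,\dots,q$. Then every accumulation point of the recorded parameters lies in $(0,\infty]^q$ and solves the discrepancy system (2), with minimizer $f_*$. In particular, the parameters converge if (2) determines them uniquely. If $r_0(f)=\|Lf\|$ with a Hilbert space norm, the recorded Tikhonov solutions satisfy $\|L(f_w-f_*)\|\to0$.*

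*(c) For $0<\varepsilon\le1$ put*
$$T(\varepsilon)=(q/\varepsilon)^{1/3}+\varepsilon^{-1}\log2q .$$
*An $\varepsilon$-solution is recorded after at most*
$$K\,T(\varepsilon)\,\log\frac{2s_*}{\varepsilon s_0} \tag{12}$$
*solves, where $K$ is an absolute constant. If all $\delta_{g,i}$ vanish, the bound improves to*
$$K\big(T(\varepsilon)+q^{1/3}\log(s_*/s_0)\big). \tag{13}$$

*Proof* Call an execution of Step 3 a *raise*. In a raise,
$$N_w(s')=F(w)>(1+\nu)^2N_w(s). \tag{14}$$
Since $N_w(\theta s)\le\theta^2N_w(s)$ for $\theta\ge1$, this and Lemma 2.2 give
$$(1+\nu)s<s'\le s_*. \tag{15}$$
Hence there are finitely many raises for each value of $\nu$, and $\nu\to0$. The levels increase to a limit $s_\infty\le s_*$. By (11) and the closedness of $\mathcal E$, the vector $(b_i(s_\infty))_i$ belongs to $\mathcal E$. Therefore $s_\infty=s_*$, which proves (a).

For (b), note that at least one raise occurs, because $s_0<s_*$. Scale the recorded weights so that their sum is one. Together with the current level $s$, they satisfy $J_w(f)\ge F(w)=N_w(s)$ for every $f\in\mathcal C$. If $\bar w$ is an accumulation point of these weights, then by (a)
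$$J_{\bar w}(f)\ge N_{\bar w}(s_*)\ge J_{\bar w}(f_*)\qquad\text{for all }f\in\mathcal C .$$
So $f_*$ minimizes $J_{\bar w}$. Taking $f=f_*$ shows that $r_i(f_*)=b_i(s_*)$ whenever $\bar w_i>0$.

If $\bar w_0$ were zero, the strictly feasible point would violate the first inequality. Hence $\bar w_0>0$ and $r_0(f_*)=s_*$, so the parameters $\sqrt{\bar w_0/\bar w_i}$ solve (2). By compactness, every accumulation point of the parameters arises in this way, and the scaled $w_0$ stays bounded away from zero.

In the Hilbert case, $J_w-w_0\|L\cdot\|^2$ is convex and $f_w$ minimizes $J_w$. Consequently
$$w_0\|L(f_w-f_*)\|^2\le J_w(f_*)-F(w)\le N_w(s_*)-N_w(s)\to0 .$$
This proves (b).

For (c) we count the raises made with each tolerance. For $\nu=1$ there are at most $\log_2(s_*/s_0)$, by (15).

Now let $\nu\le1/2$, and let $\bar s$ be the level at which this tolerance is first used. The point recorded just before satisfies (11) with $2\nu$ and $\bar s$. Therefore
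$$F(w)\le(1+2\nu)^4N_w(\bar s)\le(1+30\nu)N_w(\bar s)\qquad\text{for all }w. \tag{16}$$
Consider a raise from $s>\bar s$ to $s'$, with weights $w$, and put $E(t)=N_w(t)-N_w(\bar s)$. By (14) and (16),
$$E(s')-E(s)\ge2\nu N_w(\bar s),\qquad 0<E(s)\le E(s')\le30\nu N_w(\bar s).$$
The function $E$ is a polynomial in $t-\bar s$ of degree two, with nonnegative coefficients and no constant term. Hence
$$\Big(\frac{s'-\bar s}{s-\bar s}\Big)^2\ge\frac{E(s')}{E(s)}\ge\frac{16}{15}.$$
After the first raise we have $s-\bar s\ge\nu s_0$, and always $s\le s_*$. So there are at most
$$1+31\log\frac{s_*}{\nu s_0}$$
raises with tolerance $\nu$.

If all $\delta_{g,i}$ vanish, then $N_w(s)=s^2N_w(1)$. In this case (16) gives $s'\le(1+2\nu)^2\bar s\le(1+\nu)^4\bar s$. By (15), there are at most four raises for each $\nu\le1/2$.

Finally, by (11) and (15), the point recorded with the tolerance $\nu\in(\varepsilon/6,\varepsilon/3]$ is an $\varepsilon$-solution. By Theorem 4.2, each run of the inner iteration costs $O(T(\nu))$ solves. The sum of $T(\nu)$ over the dyadic tolerances $\nu>\varepsilon/6$ is $O(T(\varepsilon))$, and $T(1)=O(q^{1/3})$. Multiplying by the numbers of runs gives (12) and (13). □

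The choice $\delta_{g,i}=0$, $\delta_{A,i}=1$ gives the minimax problem mentioned in the introduction.

**Corollary 4.4** *Let $m\ge2$ functions $r_i$ satisfy A1, with $\min_f\max_ir_i(f)>0$, and let $0<\varepsilon\le1$. A point that attains this minimum within a factor $1+\varepsilon$ can be computed with*
$$O\big((m/\varepsilon)^{1/3}+(m^{1/3}+\varepsilon^{-1})\log m\big)$$
*minimizations of weighted sums $\sum_iw_ir_i^2$. For $\ell^\infty$ regression with $m$ rows, these are weighted least squares problems.*

*Proof* Here $s_*=\min_f\max_ir_i(f)$. One solve with unit weights gives a value $F$ with $F/m\le s_*^2\le F$. Apply (13) with $s_0=\frac12\sqrt{F/m}$. □

## 5 A Lower Bound on the Number of Solves

By a *method* we mean a procedure, possibly randomized, that knows $q$, $\varepsilon$, $s_0$ and the noise levels. It chooses positive weights adaptively, and for each choice it receives $f_w$ and the values $r_i(f_w)$. It returns a convex combination of the computed solutions; when $\mathcal C$ is not revealed, these are the only points known to be admissible. MGDP-FP is a method in this sense.

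The proof below follows the chain arguments of oracle complexity [15].

**Theorem 5.1** *Let $0<\varepsilon\le1/2$, fix any noise levels, and put*
$$M=\min\{\sqrt q,\ (q/\varepsilon)^{1/3}\}.$$
*For every method that uses at most $M/20$ solves, there is a problem on which it fails to return an $\varepsilon$-solution with probability at least $1/2$. This problem satisfies A1 and A2 with $1/2\le s_*\le1$. Its set $\mathcal C$ is a polytope in $\mathbb R^{q+1}$, and $r_i(f)=b_i(1)|f_i|$.*

*Proof* We may assume that the method makes exactly $k\ge1$ solves. Put
$$n=\lfloor M/5\rfloor\ge4k,\qquad H=3\varepsilon n,\qquad a_t=1-\varepsilon+\varepsilon t/n .$$
Draw $i_0,\dots,i_{n-1}$ independently and uniformly from $\{0,\dots,q\}$. Let $\mathbf 1$ be the vector of ones and $e_i$ the unit vectors. Define
$$v_t=a_t\mathbf 1+He_{i_t}\quad(0\le t<n),\qquad \mathcal C=\operatorname{conv}\{v_0,\dots,v_{n-1},\mathbf 1\}.$$
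The point $\mathbf 1$ shows that $s_*\le1$. All coordinates are at least $1/2$ on $\mathcal C$, so $s_*\ge1/2$.

A convex combination of $v_0,\dots,v_{n-1}$ has a coefficient of size at least $1/n$. It therefore has a coordinate of size at least $1-\varepsilon+H/n=1+2\varepsilon$, and it is not an $\varepsilon$-solution. We show that, with probability at least $1/2$, all computed solutions are combinations of this kind.

A solve minimizes $\sum_i\pi_if_i^2$ over $\mathcal C$, where $\pi_i$ is proportional to $w_ib_i(1)^2$ and $\sum_i\pi_i=1$. Call the index $i$ *light* if
$$\pi_i\le\mu:=\frac1{6n^2(1+H)} .$$
We have $1/\mu=6n^2+18\varepsilon n^3\le q/2$, so at least half of the indices are light.

We claim that if $i_t$ is light, then the minimizer $f$ over $\operatorname{conv}\{v_0,\dots,v_t\}$ is also the unique minimizer over $\mathcal C$. Put $y_i=\pi_if_i$ and $Y=\sum_iy_i\ge1/2$. Since $f_{i_t}\le1+H$,
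$$Hy_{i_t}\le\frac{H}{6n^2}=\frac{\varepsilon}{2n}\le(a_{t+1}-a_t)Y .$$
Each of the remaining points $v\in\{v_{t+1},\dots,v_{n-1},\mathbf 1\}$ satisfies $v\ge a_{t+1}\mathbf 1$. Hence
$$\langle y,v\rangle\ge a_{t+1}Y\ge a_tY+Hy_{i_t}=\langle y,v_t\rangle\ge\langle y,f\rangle,$$
where the last inequality is the optimality condition on the smaller polytope. So $f$ satisfies the optimality condition on $\mathcal C$. Strict convexity gives uniqueness, and the claim is proved.

Define counters by $\kappa_0=0$ and
$$\kappa_j=1+\min\{t\ge\kappa_{j-1}:\ t\ge n\ \text{ or }\ i_t\text{ is light for the }j\text{-th solve}\}.$$
Suppose that $\kappa_j\le n$. By the claim and induction, the first $j$ solutions lie in the convex hull of $v_0,\dots,v_{\kappa_j-1}$. They are determined by $i_0,\dots,i_{\kappa_j-1}$ and the random choices of the method, and so are the next weights.

Conditionally on this information, the later indices are still independent and uniform. Each of them is light for the next solve with probability at least $1/2$. Thus the conditional mean of $\kappa_{j+1}-\kappa_j$ is at most two. If $\kappa_j>n$, this increment equals one. It follows that $\mathbb E\kappa_k\le2k$, and Markov's inequality gives
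$$\mathbb P(\kappa_k>n)\le2k/n\le1/2 .$$
The method therefore fails with probability at least $1/2$ on the random problem, and hence on one of its realizations. □

Taking $s_0=1/4$ and comparing with Theorem 4.3(c), we obtain the following.

**Corollary 5.2** *Let $q\ge2$ and $q^{-1/2}(\log2q)^{3/2}\le\varepsilon\le1/2$. Consider the problems satisfying A1 and A2 with $1<s_*/s_0\le4$. If all $\delta_{g,i}$ vanish, the worst-case number of solves needed for an $\varepsilon$-solution is $\Theta((q/\varepsilon)^{1/3})$, and MGDP-FP attains it. For arbitrary noise levels, MGDP-FP is optimal within a factor $O(\log(1/\varepsilon))$.*

*Proof* In this range $M=(q/\varepsilon)^{1/3}$ and $T(\varepsilon)\le2(q/\varepsilon)^{1/3}$. Now use (12), (13) and Theorem 5.1. □

## 6 Conclusions

The global and monotone convergence of GDP-FP rests on convexity alone. A damped form of the iteration extends it to any number of parameters, with monotone convergence of the penalty level. The cost of this extension is optimal, up to at most a logarithm, in the range of Corollary 5.2.

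Several limits should be noted. The complexity bound concerns a convex combination of Tikhonov solutions; for the parameters themselves we prove convergence without a rate when $q\ge2$. The upper and lower bounds do not match for $\varepsilon$ well below $q^{-1/2}$. The lower bound uses a constraint set, and it does not apply to algorithms that inspect the problem data directly. We have not optimized the constants or tested the algorithm numerically.
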